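# Optimal Regret Bounds for Bayesian Online Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian planner uses a prior to decide which part of a search tree deserves its budget. For Thompson sampling tree search with depth $H$ and budget $T$, Greshler et al. (2024) gave the Bayesian regret bound $HR_{\max}\sqrt{|\mathcal Z|\mathcal H(z^*)T/2}$. Here $\mathcal H(z^*)$ is the entropy of the optimal branch, and the tree size $|\mathcal Z|$ is exponential in $H$. We show that the same rule, under the same assumptions, has regret at most $2HR_{\max}\mathcal H(z^*)T/\ln(1+T/H)$, whatever the size of the tree. No search rule can improve the leading constant. The result follows from a finer bound which, for returns of a given range, is minimax optimal within a factor of 11 for every distribution of the optimal branch. We also determine the minimax regret under an entropy constraint, up to universal constants, for all depths, branching factors, budgets and entropy levels. Finally, we extend the entropy bound to stochastic rewards.

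## 1 Introduction

An online planner inspects a small part of a very large tree before it acts. Monte Carlo tree search chooses this part using confidence bounds (Kocsis & Szepesvári, 2006), and its strongest variants add learned predictions about where good play lies (Silver et al., 2018). A theory of such planners should explain how good predictions make up for a budget far smaller than the tree.

Greshler et al. (2024) posed this question in Bayesian terms. They place a prior on the rewards and, following Thompson (1933), expand each leaf with the posterior probability that it lies on the optimal branch. Their main theorem states that

$$
\mathbb E[\mathrm{Regret}(T)]\le HR_{\max}\sqrt{\tfrac12|\mathcal Z|\,\mathcal H(z^*)\,T}.\tag{1}
$$

This beats the trivial bound $2HR_{\max}T$ only when $T>|\mathcal Z|\mathcal H(z^*)/8$. For example, with one nat of prior uncertainty, the planner needs enough budget to enumerate an eighth of the tree before (1) says anything. To our knowledge, the bound has not been improved since.

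Our first contribution is to remove $|\mathcal Z|$ from the guarantee, with no change to the rule and no restriction on the prior. We charge regret to the distinct state-action pairs that the search expands below suboptimal root actions. We then bound their number using only the distribution of the optimal branch. Except on small trees, the result improves on (1) for all priors and budgets. For budgets polynomial in the depth, the improvement is exponential.

Our second contribution is a pair of matching lower bounds that hold for all search rules. One applies to each distribution of the optimal branch separately. The other identifies the best possible bound in the parameters of (1), over their entire range.

Finally, we treat stochastic rewards, and we show by example that the way leaves are sampled matters for these guarantees.

## 2 Bayesian Online Planning

We study a single planning step in the model of Greshler et al. (2024), and we keep their notation where possible.

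### 2.1 Bayesian Tree Search

A deterministic decision process with action set $A$, $|A|\ge2$, and horizon $H$ is a complete $|A|$-ary tree. Its edges are the state-action pairs, which we call *pairs*. They form the set $\mathcal Z$ and have depths $1,\dots,H$. We write $A_{\rm root}(z)$ for the root action leading to the pair $z$.

We identify each terminal pair $\ell$ with the branch that ends in it, and we write $\ell^{(d)}$ for the pair at depth $d$ on that branch.

The rewards $\mathcal T=(r(z))_{z\in\mathcal Z}$ lie in $[-R_{\max},R_{\max}]$. They are drawn once from a known prior, which may correlate them arbitrarily. Returns and root values are

$$
V(\ell)=\sum_{d=1}^H r(\ell^{(d)}),\qquad Q(a)=\max_{\ell:\,A_{\rm root}(\ell)=a}V(\ell).
$$

Let $z^*$ maximize $V$, with ties broken lexicographically. Set $A^*=A_{\rm root}(z^*)$ and $p(\ell)=P(z^*=\ell)$. The entropy $\mathcal H(z^*)$ is measured in nats. Let $\Delta$ be the length of a fixed interval that almost surely contains all returns. One may always take $\Delta=2HR_{\max}$.

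At iteration $t$, the leaf set $\mathcal Z_t$ contains the shallowest unexplored pair of each branch, or its terminal pair if the branch is fully explored. Every branch therefore meets $\mathcal Z_t$ exactly once. A *search rule* uses the history $\mathcal F_t$, and possibly randomization, to select $z_t\in\mathcal Z_t$. It then observes $r(z_t)$. Its regret is

$$
\mathrm{Regret}(T)=\sum_{t=1}^T\big[Q(A^*)-Q(A_{\rm root}(z_t))\big].
$$

*Thompson sampling* (TS) draws a branch $\hat z_t$ from $P(z^*=\cdot\mid\mathcal F_t)$ using fresh randomness, and selects the pair of $\mathcal Z_t$ on that branch. This is the rule in Eq. (4) of Greshler et al. (2024). Our upper bounds remain valid if $\mathcal F_t$ also contains other observations, such as network outputs at the explored states.

### 2.2 A Regret Bound Without the Tree Size

An *$a$-subtree* is a possibly empty set of pairs with root action $a$ that contains all ancestors of its members. For such a set $S$, let

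$$
q_a=P(A^*\ne a),\qquad \tau_{a,d}(S)=P\big(A^*=a,\ z^{*(d)}\notin S\big).
$$

We define the *search cost at depth $d$* by

$$
\Phi_d=\sum_{a:\,q_a>0}q_a\min_{a\text{-subtrees }S}\left\{|S|+T\,\frac{\tau_{a,d}(S)}{q_a+\tau_{a,d}(S)}\right\}.\tag{2}
$$

One can read $S$ as a plan for checking action $a$. If $a$ is suboptimal, the check wastes $|S|$ iterations. The fraction equals $P(A^*=a\mid z^{*(d)}\notin S)$, the doubt that remains after an unsuccessful check, and it is charged for the whole budget. The search cost depends on the prior only through $p$.

**Theorem 1.** *For every prior and every $T\ge1$, TS satisfies*

$$
\mathbb E[\mathrm{Regret}(T)]\le\min\Big\{\Delta\,\Phi_H,\ \ 2R_{\max}\sum_{d=1}^H\Phi_d\Big\}.\tag{3}
$$

*In particular,*

$$
\mathbb E[\mathrm{Regret}(T)]\le 2HR_{\max}\,\frac{\mathcal H(z^*)\,T}{\ln(1+T/H)}.\tag{4}
$$

The ratio of (4) to (1) is $\sqrt{8\mathcal H(z^*)T/|\mathcal Z|}\,/\ln(1+T/H)$, which is exponentially small in $H$ for polynomial budgets. The finer bound (3) permits a comparison at all budgets.

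**Corollary 1.** *For every prior and every $T\ge 1$, the right side of (3), with $\Delta=2HR_{\max}$, is at most $\sqrt{8/\ln(1+|\mathcal Z|/H)}$ times the right side of (1). It is also at most $4R_{\max}|\mathcal Z|$.*

The factor in Corollary 1 is already below one for four actions and depth seven, and it tends to zero with the depth.

Priors with light tails give faster rates than (4). Proposition 3 in the appendix implies that $\Phi_H\le H^{1-\alpha}T^\alpha\sum_\ell p(\ell)^\alpha$ for every $\alpha\in(0,1]$.

**Example 1.** Let $|A|=4$, $H=50$ and $T=10^5$. Suppose the optimal action sequence departs from a fixed predicted sequence independently at each step with probability $0.002$, uniformly among the alternatives. Then $\mathcal H(z^*)\approx0.83$. In units of the trivial bound $2HR_{\max}T$, the bound (1) exceeds $10^{12}$, while (4) is below $0.11$. The branches with at most one departure contain $3875$ pairs, and the remaining branches have total probability at most $\binom{50}{2}0.002^2=0.0049$. Using these pairs in (2) shows that (3) is below $0.044$.

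Theorem 1 is proved in Appendix A.1. The proof uses the observation of Russo & Van Roy (2014) that a history-dependent index has the same posterior mean at the sampled action and at the optimal one. We apply it to a pessimistic value of each root action, which reduces the regret to a count of wasted expansions.

### 2.3 Optimality of Thompson Sampling

We first show that the search cost is unavoidable for each distribution $p$.

**Theorem 2.** *Let $p$ be any distribution on branches and let $1\le d\le H$. There is a prior with rewards in $[-R_{\max},R_{\max}]$, a unique optimal branch $z^*\sim p$, and return range $\Delta=2R_{\max}(H-d+1)$, under which every search rule satisfies*

$$
\mathbb E[\mathrm{Regret}(T)]\ge\tfrac{3}{32}\,\Delta\,\Phi_d\qquad\text{for all }T\ge1.
$$

Take $d=H$. Among priors with a given $p$ and a given return range $\Delta$, the minimax regret then lies between $\Delta\Phi_H/11$ and $\Delta\Phi_H$, and TS meets the upper bound.

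If we fix $R_{\max}$ instead of $\Delta$, the second bound in (3) is optimal for each $p$ within a factor $11(1+\ln H)$. This follows from $\sum_d\Phi_d\le(1+\ln H)\max_d(H-d+1)\Phi_d$.

In the parameters of (1), no logarithmic gap remains. Consider all priors with rewards in $[-R_{\max},R_{\max}]$ and $\mathcal H(z^*)\le h$. Let $\mathcal R_{\rm TS}$ be the supremum of the Bayesian regret of TS over this class. Let $\mathcal R^*$ be the same supremum when the best search rule is chosen for each prior.

**Theorem 3.** *For all $|A|\ge2$, $H\ge1$, $T\ge1$ and $h>0$, we have $\rho/96\le\mathcal R^*\le\mathcal R_{\rm TS}\le10\rho$, where*

$$
\rho=R_{\max}\sum_{d=1}^H\min\left\{|A|^d,\ T,\ \frac{hT}{\ln(e+T/H+1/h)}\right\}.
$$

*Moreover, fix $|A|$ and $h$, and let $H\to\infty$ with $T/H\to\infty$ and $\ln T=o(H)$. Then both $\mathcal R^*$ and $\mathcal R_{\rm TS}$ equal*

$$
(1+o(1))\;2HR_{\max}\,\frac{hT}{\ln(1+T/H)}.
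$$

The second statement covers budgets large enough to follow many branches but subexponential in the depth. In this regime, (4) is optimal including its constant. In particular, an entropy constraint alone cannot give regret of order $\mathrm{poly}(H)\sqrt T$ for any rule.

### 2.4 Stochastic Rewards

Now let $r(z)$ denote a mean reward, and define $V$, $Q$ and $z^*$ from the means. Suppose that each selection of a terminal pair $z_t$ yields a sample $Y_t$ with

$$
\mathbb E[Y_t\mid\mathcal T,\mathcal F_t,z_t]=V(z_t).
$$

We assume that all samples and returns lie in a fixed interval of length $\Delta$. For instance, $Y_t$ may be the sum of freshly simulated rewards along the branch. Selections of other pairs may yield arbitrary observations.

**Theorem 4.** *In this model, for every prior and every $T\ge1$, TS satisfies*

$$
\mathbb E[\mathrm{Regret}(T)]\le5\Delta\,\frac{\mathcal H(z^*)\,T}{\ln(1+T/H)}.
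$$

Deterministic rewards are a special case, so this is optimal up to a constant in the asymptotic regime of Theorem 3.

### 2.5 Sampling Leaves in Practice

When the values of the pairs in $\mathcal Z_t$ are independent under the posterior, TS is easy to implement exactly. Draw one value for each of these pairs, add the known rewards above it, and select the largest total. This takes $O(t|A|)$ draws.

Algorithm 1 of Greshler et al. (2024) instead uses *forward sampling*, which draws new action values from their marginal posteriors at each level of the descent. Their Proposition 1 asserts that this implements TS. However, forward sampling does not condition on the chosen subtree having won at the earlier levels. The two rules differ, and our guarantees do not transfer to forward sampling.

**Example 2.** Let $|A|=2$, put rewards on terminal pairs only, and fix a branch $\ell_0$. Its reward is $0$ or $1$ with equal probability. A branch that first leaves $\ell_0$ at depth $j$ earns $2^{-j}$. At most one leaf value is random at any time, so the leaf values are independent.

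Since $z^*$ is uniform on two branches, (3) bounds the regret of TS by $H$.

Until $\ell_0$ is explored, forward sampling stays on it with probability $1/2$ at each level. Each such iteration therefore explores $\ell_0$ with probability at most $2^{-H}$, and has expected regret at least $1/8$. The regret of forward sampling is thus at least $T/16$ for all $T\le2^{H-1}$.

## 3 Related Work

Tesauro et al. (2010) and Bai et al. (2013) studied Bayesian forms of Monte Carlo tree search, with asymptotic guarantees. Coquelin & Munos (2007) gave finite-time frequentist bounds for bandit algorithms on trees. Hou et al. (2020) analyzed posterior sampling of paths in motion planning, with a regret bound that grows with the size of the graph. The closest work to ours is Greshler et al. (2024), to whom the model, the regret criterion and the search rule are due.

The bound (1) adapts the information ratio analysis of Russo & Van Roy (2016). For $K$-armed bandits, Bubeck & Liu (2013) and Lattimore & Szepesvári (2019) proved $O(\sqrt{KT})$ bounds for TS, the latter with a square-root potential. Bubeck & Sellke (2020) developed coordinate-wise and Tsallis entropy analyses, and Dong & Van Roy (2018) replaced entropy by a rate-distortion quantity. With branches as arms, these bounds involve a number of arms, a dimension or a Tsallis entropy, each of which can be exponential in $H$ while $\mathcal H(z^*)$ stays bounded. Our proof of Theorem 4 borrows the square-root potential and the coordinate-wise view from this literature.

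Shufaro et al. (2025) gave entropy-dependent lower bounds for noisy bandits under an assumption on the agent. Sellke & Valiant (2026) proved that, with independent arms, TS makes at most twice as many expected mistakes as any other policy. Their comparison holds prior by prior. Ours is a minimax comparison, but it allows arbitrary correlations and includes the choice of where to search below each root action.

Levin tree search reaches a goal within a number of expansions bounded by its depth divided by its probability under a guiding policy (Orseau et al., 2018). Orseau & Lelis (2021) proved a lower bound for that problem using disjoint chains, a device we also use. In that setting the search recognizes a goal on reaching it. Here, exploring a branch does not reveal whether it is optimal, and our lower bounds exploit this.

## 4 Discussion

We have shown that an informative prior controls the regret of Thompson sampling tree search long before the budget approaches the size of the tree. In terms of entropy, the guarantee cannot be improved by changing either the analysis or the search rule. The optimal average regret decays only logarithmically in the budget, so the search cost (2) is the more useful measure when the tails of $p$ are known.

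Two questions remain open. For a fixed $p$ and a per-step reward bound, our upper and lower bounds differ by a factor $O(\ln H)$. Also, like (1), our results assume a correct prior and exact posterior sampling. Example 2 shows that a natural approximation can be exponentially worse, and it would be useful to know which approximations preserve the guarantees.

## Impact Statement

This work is a mathematical analysis of an existing planning rule. We foresee no direct societal risk from it.

## A Proofs

Write $P_t$ and $\mathbb E_t$ for probability and expectation given $\mathcal F_t$. The only property of TS that we use is *probability matching*: given $\mathcal F_t$, the branch $\hat z_t$ is independent of $\mathcal T$ and has the distribution of $z^*$.

Let $W_d$ be the number of distinct pairs of depth at most $d$ that are explored in the first $T$ iterations and whose root action is not $A^*$. We begin by reducing the regret to these counts.

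**Proposition 1.** *With deterministic rewards, TS satisfies*

$$
\mathbb E[\mathrm{Regret}(T)]\le\min\Big\{\Delta\,\mathbb E[W_H],\ 2R_{\max}\sum_{d=1}^H\mathbb E[W_d]\Big\}.
$$

*Proof.* Suppose that $L_t(\ell)$ and $u_t(\ell)$ are $\mathcal F_t$-measurable and satisfy $0\le V(\ell)-L_t(\ell)\le u_t(\ell)$ for all branches. Let $M_t(a)$ be the maximum of $L_t$ over branches with root action $a$. Then $Q(a)-M_t(a)\ge0$. On the event $A^*=a$, we also have

$$
Q(a)-M_t(a)\le V(z^*)-L_t(z^*)\le u_t(z^*).
$$

With $\pi_t(a)=P_t(A^*=a)$, it follows that

$$
\begin{aligned}
\mathbb E_t\big[Q(A^*)-Q(A_{\rm root}(z_t))\big]
&=\sum_a\mathbb E_t\big[(\mathbf 1\{A^*=a\}-\pi_t(a))\,Q(a)\big]\\
&=\sum_a\mathbb E_t\big[(\mathbf 1\{A^*=a\}-\pi_t(a))\,(Q(a)-M_t(a))\big]\\
&\le\sum_a(1-\pi_t(a))\,\mathbb E_t\big[\mathbf 1\{A^*=a\}\,u_t(z^*)\big]\\
&=\mathbb E_t\big[u_t(\hat z_t)\,\mathbf 1\{A_{\rm root}(z_t)\ne A^*\}\big].
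\end{aligned}\tag{5}
$$

The first and last equalities use probability matching. The second holds because $M_t(a)$ is $\mathcal F_t$-measurable. The inequality drops the nonpositive contribution of the event $A^*\neq a$ and applies the preceding display.

Now observe that $z_t$ is explored for the first time exactly when $\hat z_t$ is not fully explored. We apply (5) in two ways.

First, let $L_t(\ell)=V(\ell)$ and $u_t(\ell)=0$ for fully explored branches. For the others, let $L_t(\ell)$ be the left endpoint of the interval of returns, and let $u_t(\ell)=\Delta$. Summing (5) over $t$ and taking expectations gives $\Delta\,\mathbb E[W_H]$.

Second, let $L_t(\ell)$ be the return obtained by setting unexplored rewards to $-R_{\max}$. Let $u_t(\ell)$ be $2R_{\max}$ times the number of unexplored pairs on $\ell$. If $z_t$ is new and has depth $j$, then $u_t(\hat z_t)=2R_{\max}(H-j+1)$. If its root action is not $A^*$, this pair is counted once in each of $W_j,\dots,W_H$. Summing gives the second bound. ∎

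### A.1 Proof of Theorem 1

We first bound the counts by the search cost, and then estimate the search cost.

**Proposition 2.** *Under TS, $\mathbb E[W_d]\le\Phi_d$ for every $d$.*

*Proof.* An action with $q_a=0$ contributes nothing to $W_d$. Fix $a$ with $q_a>0$ and an $a$-subtree $S$, and put $\tau=\tau_{a,d}(S)$. Let $E$ be the set of branches $\ell$ with root action $a$ and $\ell^{(d)}\notin S$.

Suppose that $z_t\notin S$ has root action $a$ and depth at most $d$. Then $\hat z_t^{(d)}$ equals $z_t$ or descends from it. Since $S$ is closed under ancestors, $\hat z_t\in E$. The contribution of $a$ to $W_d$ is therefore at most

$$
|S|\,\mathbf 1\{A^*\ne a\}+\sum_{t=1}^T\mathbf 1\{A^*\ne a,\ \hat z_t\in E\}.\tag{6}
$$

Put $x=P_t(A^*\ne a)$ and $y=P_t(z^*\in E)$. These events are disjoint, so $x+y\le1$. By probability matching, the $t$-th summand in (6) has conditional mean $xy$. For any constant $\lambda$,

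$$
xy=(x+y)\big(\lambda^2x+(1-\lambda)^2y\big)-\big(\lambda x-(1-\lambda)y\big)^2\le\lambda^2x+(1-\lambda)^2y.
$$

We have $\mathbb E[x]=q_a$ and $\mathbb E[y]=\tau$. Choosing $\lambda=\tau/(q_a+\tau)$ gives $\mathbb E[xy]\le q_a\tau/(q_a+\tau)$. Hence (6) has expectation at most $q_a\big(|S|+T\tau/(q_a+\tau)\big)$. Minimize over $S$ and sum over $a$. ∎

**Proposition 3.** *Let $G=\sum_aq_a(1-q_a)$. Then:*

*(a) $\Phi_d\le\Phi_H\le TG\le T$.*

*(b) $\Phi_d\le\sum_{j=1}^d|A|^j\le2|A|^d$.*

*(c) $\displaystyle\Phi_H\le\sum_\ell\min\{H(1-p(\ell)),\,Tp(\ell)\}\le\frac{T\,\mathcal H(z^*)}{\ln(1+T/H)}$.*

*Proof.* For (a), closure under ancestors gives $\tau_{a,d}(S)\le\tau_{a,H}(S)$, and the fraction in (2) increases with $\tau$. Taking $S=\emptyset$ gives $\tau=1-q_a$, and hence $\Phi_H\le TG$. Finally, $G\le\sum_a(1-q_a)=1$.

For (b), let $S$ contain all pairs with root action $a$ and depth at most $d$. Then $\tau_{a,d}(S)=0$.

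For (c), set $\theta=H/(T+H)$ and call $\ell$ *heavy* if $p(\ell)>\theta$. This is equivalent to $H(1-p(\ell))<Tp(\ell)$. For each $a$, let $S$ be the union of the heavy branches with root action $a$. The corresponding term of (2) is at most $q_a|S|+T\tau_{a,H}(S)$. Each heavy branch contributes at most $q_aH\le H(1-p(\ell))$ to this expression, and each other branch contributes $Tp(\ell)$. This proves the first inequality.

For the second, let $f(x)=x\ln(1/x)$. If $x\le\theta$, then $f(x)\ge x\ln(1/\theta)$. If $\theta\le x\le1$, concavity and $f(1)=0$ give

$$
f(x)\ge\frac{1-x}{1-\theta}\,f(\theta)=\frac HT(1-x)\ln(1/\theta).
$$

In both cases, $\min\{H(1-x),Tx\}\le Tf(x)/\ln(1+T/H)$. Sum this over $x=p(\ell)$. ∎

Propositions 1 and 2 give (3). Proposition 3(c), with $\Delta=2HR_{\max}$, then gives (4). ∎

### A.2 Proof of Corollary 1

By Proposition 3(a) and (b), $\Phi_H\le\min\{T,|\mathcal Z|\}$. Multiplying this by the bound in (c) gives

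$$
\Phi_H^2\le T\,\mathcal H(z^*)\,\frac{\min\{T,|\mathcal Z|\}}{\ln(1+T/H)}\le\frac{|\mathcal Z|\,\mathcal H(z^*)\,T}{\ln(1+|\mathcal Z|/H)}.
$$

The last step is immediate if $T\ge|\mathcal Z|$. Otherwise it holds because $x/\ln(1+x/H)$ is increasing. Taking square roots and multiplying by $2HR_{\max}$ proves the first claim. The second follows from Proposition 3(b) and $\sum_{d=1}^H|A|^d=|\mathcal Z|$. ∎

### A.3 Proof of Theorem 2

In both lower bound proofs we construct rewards in $[0,1]$. The map $r\mapsto R_{\max}(2r-1)$ moves them into the required interval and multiplies the regret by $2R_{\max}$.

**The prior.** Let $\gamma=H-d+1$. Draw $B\subseteq A$ by including each action independently with probability $1/2$. Let $w$ be the $p$-mass of the branches whose root action is outside $B$. Given $B$, assign rewards as follows.

1. If $w>0$, draw a *decoy* branch $D$ from $p$ conditioned on its root action being outside $B$. Give its last $\gamma$ pairs reward $1/2$.
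2. Independently draw $X\sim p$. If $A_{\rm root}(X)\in B$, give the last $\gamma$ pairs of $X$ reward $1$, and call $X$ the *prize*.
3. Give all other pairs reward $0$.

All returns lie in $[0,\gamma]$. The unique optimal branch is the prize if there is one, and the decoy otherwise. Given $B$, there is no prize with probability $w$, so $z^*\sim p$. The construction does not depend on $T$.

**The regret.** Fix $B$ with $w>0$, the decoy $D$, and the random seed of the search rule. Consider the run of $T$ iterations when there is no prize. For $a\in B$, let $k_a$ count the iterations of this run with root action $a$, and let $S_a$ be the $a$-subtree they explore. Then $|S_a|\le k_a$. Put $\tau_a=\tau_{a,d}(S_a)$.

If there is no prize, every iteration with root action in $B$ costs $\gamma/2$.

With probability $\tau_a$, there is a prize with root action $a$ and $X^{(d)}\notin S_a$. None of its rewarded pairs then lies in $S_a$, so the search makes the same selections as in the run without a prize. Each of its $T-k_a$ iterations outside $a$ costs at least $\gamma/2$.

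These cases are disjoint, so the conditional expected regret is at least

$$
\frac\gamma2\sum_{a\in B}\big[wk_a+\tau_a(T-k_a)\big].\tag{7}
$$

Fix $a\in B$, and put $u=k_a/T$ and $y=\tau_a/(q_a+\tau_a)$. Since $0<w\le q_a$, we have $\tau_a\ge wy$. The bracket in (7) is thus at least $wT(u+y-uy)$. With $s=u+y\in[0,2]$,

$$
u+y-uy\ge s-s^2/4\ge\tfrac34\min\{1,s\}.
$$

Let $m_a$ denote the minimum in (2). The choices $S=\emptyset$ and $S=S_a$ show that $m_a\le\min\{T,k_a+Ty\}=T\min\{1,s\}$. Hence (7) is at least

$$
\frac{3\gamma}{8}\,w\sum_{a\in B:\,q_a>0}m_a.
$$

This lower bound on the conditional regret holds trivially when $w=0$. Finally,

$$
\mathbb E\big[w\,\mathbf 1\{a\in B\}\big]=\sum_{a'\ne a}(1-q_{a'})\,P(a\in B,\ a'\notin B)=\frac{q_a}{4}.
$$

Averaging over $B$ gives regret at least $\frac{3\gamma}{32}\Phi_d$. Rescaling the rewards completes the proof. ∎

### A.4 Proof of Theorem 3

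Put $\Lambda=\ln(e+T/H+1/h)\ge1$ and $N=T\min\{1,h/\Lambda\}$. Then $\rho=R_{\max}\sum_d\min\{N,|A|^d\}$. The inequality $\mathcal R^*\le\mathcal R_{\rm TS}$ holds by definition.

**Upper bound.** Since $1-x\le\ln(1/x)$, we have $G\le\mathcal H(A^*)\le h$.

Let $\delta=\min_aq_a$. The actions other than a most likely one have total probability $\delta$. This gives $\delta\le G\le2\delta$ and $\delta\ln(1/\delta)\le\mathcal H(A^*)\le h$. Since $\delta\le h$, it follows that $G\ln_+(1/h)\le2h$, where $\ln_+=\max\{\ln,0\}$.

Also, $e+T/H+1/h\le e^2(1+T/H)\max\{1,1/h\}$. By Proposition 3(a) and (c),

$$
\Phi_H\Lambda\le2TG+\Phi_H\ln(1+T/H)+TG\ln_+(1/h)\le5Th.
$$

Together with Proposition 3(a) and (b), this gives $\Phi_d\le\min\{5N,2|A|^d\}$. The second bound in (3) now yields $\mathcal R_{\rm TS}\le10\rho$.

Both lower bounds rest on the following construction, in which searching for a rare prize costs more than it gains.

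**Lemma 1.** *Let $b\ge0$, $1\le c\le H-b$ and $1\le K\le(|A|-1)|A|^b$ be integers, and put $\gamma=H-b-c+1$. Let $\eta\in(0,1/2]$ and $\varepsilon>0$ satisfy*

$$
\varepsilon\Big(1+\frac{T}{cK}\Big)\le\frac\eta2.
$$

*Then there is a prior with $\mathcal H(z^*)\le\varepsilon\ln(eK/\varepsilon)$ under which every search rule has Bayesian regret at least $2R_{\max}(1-\eta)\gamma\varepsilon T$.*

*Proof.* Fix a *safe* branch and give each of its pairs reward $\eta\gamma/H$. Outside its root action, choose $K$ *candidate* branches that pass through distinct pairs at depth $b+1$. With probability $\varepsilon$, a uniformly chosen candidate is the prize and has reward $1$ at depths $b+c,\dots,H$. All other rewards are $0$.

The unique optimal branch is the prize if there is one, and the safe branch otherwise. Hence

$$
\mathcal H(z^*)=\varepsilon\ln\frac K\varepsilon+(1-\varepsilon)\ln\frac1{1-\varepsilon}\le\varepsilon\ln\frac{eK}{\varepsilon}.
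$$

Fix the random seed of the rule. Suppose that its run without a prize spends $k$ iterations outside the safe root action. Each of these costs $\eta\gamma$.

To reach depth $b+c$ on a candidate, the rule must explore $c$ pairs that belong to no other candidate. The run therefore reaches this depth on at most $k/c$ candidates. If any other candidate is the prize, the run is unchanged, and each of its $T-k$ safe iterations costs $(1-\eta)\gamma$. The expected regret divided by $\gamma$ is thus at least

$$
\begin{aligned}
&(1-\varepsilon)\eta k+\varepsilon(1-\eta)\Big(1-\frac{k}{cK}\Big)(T-k)\\
&\qquad\ge(1-\eta)\varepsilon T+k\Big[(1-\varepsilon)\eta-\varepsilon\Big(1+\frac{T}{cK}\Big)\Big].
\end{aligned}
$$

The hypothesis implies $\varepsilon\le1/2$ and makes the last bracket nonnegative. Averaging over the seed and rescaling the rewards completes the proof. ∎

**Lower bound for all parameters.** Let $n=\min\{N,|A|^H\}$. Let $b$ be the least nonnegative integer with $|A|^{b+1}\ge n$, and put $m=H-b\ge1$. If $b\ge1$, then $|A|^b<n$. Splitting the sum that defines $\rho$ at $d=b$ therefore gives

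$$
\rho\le R_{\max}(2n+mn)\le3R_{\max}mn.
$$

We apply Lemma 1 with

$$
\eta=\tfrac12,\qquad c=\lceil m/2\rceil,\qquad K=\Big\lceil\frac{n}{2c}\Big\rceil,\qquad\varepsilon=\frac{n}{16T}.
$$

The value of $K$ is admissible, because $(|A|-1)|A|^b$ is an integer that is at least $n/2$. Also, $\varepsilon(1+T/(cK))\le\frac1{16}+\frac18<\frac14$. Since $\gamma\ge m/2$, every rule has regret at least $R_{\max}mn/32\ge\rho/96$.

It remains to check that the entropy is at most $h$. We claim that $T/m\le9(1+T/H)^2$. This is clear if $m\ge H/2$. Otherwise $b>H/2$ and $2^b<n\le T$, so $H<2\log_2T\le3\sqrt T$. This gives $T\le9(T/H)^2$ and proves the claim.

Using the claim, together with $145e<e^6$ and $\Lambda\ge1$, we obtain

$$
\frac{eK}{\varepsilon}\le e\Big(\frac1\varepsilon+\frac{16T}{m}\Big)\le\frac{145e\cdot e^{2\Lambda}}{\varepsilon}\le\frac{e^{8\Lambda}}{\varepsilon}.
$$

The entropy is thus at most $\varepsilon(8\Lambda+\ln(1/\varepsilon))$, which is increasing in $\varepsilon\in(0,1]$. Now $\varepsilon\le\varepsilon_0:=\min\{1,h/\Lambda\}/16$, and

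$$
\ln(1/\varepsilon_0)\le\ln16+\ln\Lambda+\ln_+(1/h)\le5\Lambda.
$$

Hence the entropy is at most $13\Lambda\varepsilon_0\le h$, and $\mathcal R^*\ge\rho/96$.

**The leading constant.** Fix $\eta\in(0,1/2]$ and take

$$
b=\lceil\log_2T\rceil,\qquad c=\lceil\eta H\rceil,\qquad K=\lceil T/c\rceil,\qquad\varepsilon=\frac{(1-\eta)h}{\ln(1+T/H)}.
$$

In the stated limit, $b=o(H)$ and $\varepsilon\to0$. Also, $K\le T\le|A|^b$ and $T/(cK)\le1$. The hypotheses of Lemma 1 therefore hold eventually, with $\gamma=(1-\eta-o(1))H$.

Since $\ln(eK/\varepsilon)=(1+o(1))\ln(1+T/H)$, the entropy is eventually at most $h$. Thus

$$
\mathcal R^*\ge\big((1-\eta)^3-o(1)\big)\,2HR_{\max}\,\frac{hT}{\ln(1+T/H)}.
$$

Letting $\eta\to0$ and combining with (4) completes the proof. ∎

### A.5 Proof of Theorem 4

For each branch $\ell$, let $p_t(\ell)=P_t(z^*=\ell)$ and $v_t(\ell)=p_t(\ell)(1-p_t(\ell))$, and let $v(\ell)=p(\ell)(1-p(\ell))$. Define

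$$
g_t(\ell)=\frac1\Delta\Big|\mathbb E_t[V(\ell)\mid z^*=\ell]-\mathbb E_t[V(\ell)\mid z^*\ne\ell]\Big|\le1,
$$

with $g_t(\ell)=0$ if $v_t(\ell)=0$. Since $Q(A_{\rm root}(z_t))\ge V(\hat z_t)$, probability matching gives

$$
\begin{aligned}
\mathbb E_t\big[Q(A^*)-Q(A_{\rm root}(z_t))\big]
&\le\sum_\ell\mathbb E_t\big[(\mathbf 1\{z^*=\ell\}-p_t(\ell))V(\ell)\big]\\
&\le\Delta\sum_\ell v_t(\ell)g_t(\ell).
\end{aligned}\tag{8}
$$

Fix $\ell$ and drop it from the notation. The process $p_t$ is a martingale. By concavity, $v_t$ and $\sqrt{v_t}$ are supermartingales, with means at most $v$ and $\sqrt v$. We split the iterations according to whether the terminal pair $\ell$ is in the leaf set.

**Before $\ell$ enters the leaf set.** We have $v_t=P_t(\hat z_t=\ell,\ z^*\ne\ell)$. Each iteration with $\hat z_t=\ell\notin\mathcal Z_t$ explores a new ancestor of $\ell$, so there are fewer than $H$ such iterations. Therefore

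$$
\sum_{t=1}^T\mathbb E\big[v_tg_t\mathbf 1\{\ell\notin\mathcal Z_t\}\big]\le\min\{H(1-p),\,Tp\}.\tag{9}
$$

**After $\ell$ enters the leaf set.** Let $J_t=\sqrt{v_t}-\mathbb E_t\sqrt{v_{t+1}}\ge0$. Suppose that $\ell\in\mathcal Z_t$ and $v_t>0$. Then $z_t=\ell$ with conditional probability $p_t$.

Given $\mathcal F_t$ and this selection, let $f_1$ and $f_0$ be the densities of $Y_t$ under $z^*=\ell$ and $z^*\ne\ell$, with respect to a common measure. Put $\beta=\int\sqrt{f_0f_1}$. The two means differ by $\Delta g_t$, and $Y_t$ lies in an interval of length $\Delta$. By the Cauchy–Schwarz inequality,

$$
g_t\le\tfrac12\int|f_1-f_0|\le\tfrac12\sqrt{(2-2\beta)(2+2\beta)}=\sqrt{1-\beta^2}.
$$

Hence $\beta\le1-g_t^2/2$.

By Bayes' rule, the posterior probability $p'$ of $z^*=\ell$ after seeing $Y_t$ satisfies

$$
\mathbb E_t\big[\sqrt{p'(1-p')}\mid z_t=\ell\big]=\sqrt{v_t}\,\beta.
$$

By Jensen's inequality, further observations can only lower this expectation. The selection $z_t$ is conditionally independent of $z^*$, so the same inequality shows that $\sqrt{v_{t+1}}$ has conditional mean at most $\sqrt{v_t}$ given any other selection. Thus

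$$
J_t\ge\tfrac12p_t\sqrt{v_t}\,g_t^2\ge\tfrac12v_t^{3/2}g_t^2,
$$

which gives $v_tg_t\le(2\sqrt{v_t}\,J_t)^{1/2}$. Since $\sum_t\mathbb E[J_t]\le\sqrt v$ and $\sum_t\mathbb E\sqrt{v_t}\le T\sqrt v$, the Cauchy–Schwarz inequality bounds the contribution of these iterations by $\sqrt{2Tv}$. It is also at most $Tv$, so

$$
\sum_{t=1}^T\mathbb E\big[v_tg_t\mathbf 1\{\ell\in\mathcal Z_t\}\big]\le\min\{Tv,\sqrt{2Tv}\}.\tag{10}
$$

**Summing over branches.** Branches with $v=0$ contribute nothing. For the others, $\ln(1+T)\le\ln(1/v)+\ln(1+Tv)$. Together with $\ln(1+x)\le\sqrt x$, this gives

$$
\min\{Tv,\sqrt{2Tv}\}\,\ln(1+T)\le Tv\big(\ln(1/v)+\sqrt2\big).
$$

We have $\sum_\ell v(\ell)\le\mathcal H(z^*)$. Also, $(1-p(\ell))\ln\frac1{1-p(\ell)}$ is at most the entropy of $\mathbf 1\{z^*=\ell\}$, which is at most $\mathcal H(z^*)$. It follows that

$$
\sum_\ell v(\ell)\ln\frac1{v(\ell)}\le\mathcal H(z^*)+\sum_\ell p(\ell)\,\mathcal H(z^*)=2\mathcal H(z^*).
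$$

The sum of (10) over branches is therefore at most $(2+\sqrt2)\,T\mathcal H(z^*)/\ln(1+T)$. By Proposition 3(c), the sum of (9) is at most $T\mathcal H(z^*)/\ln(1+T/H)$. Substituting both into (8), and using $\ln(1+T)\ge\ln(1+T/H)$ and $3+\sqrt2<5$, completes the proof. ∎
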